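# The price of overlap in semi-bandits with correlated outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which action space makes a stochastic combinatorial semi-bandit hardest, once the covariance matrix of the outcomes and the maximal action size $m$ are fixed. The known covariance-dependent lower bounds use disjoint actions. We prove that for Gaussian outcomes with nonnegative correlations, disjoint actions are exactly the worst case, leading constant included. With correlations of both signs this is false: overlapping actions can be harder by a factor of order $\log m$, and never by more. The governing quantity is the largest total variance of a partition of the arms. We give algorithms that attain the corresponding bounds without knowing the covariance. Our complexity measure never exceeds the row-sum measure of existing covariance-adaptive bounds, and can be smaller by a factor of order $m$.

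## 1 Introduction

A regret bound is best understood by exhibiting a problem that makes it necessary. For semi-bandits with correlated outcomes, the problem usually exhibited has no combinatorial structure, since its actions are pairwise disjoint. We ask whether, for a given covariance, this is really the worst that can happen.

In a stochastic multi-armed bandit, an agent repeatedly selects an arm and tries to minimize its *regret* with respect to the best one. With Gaussian rewards, an arm of variance $\sigma^2$ and gap $\Delta$ costs about $2\sigma^2\log(T)/\Delta$ over $T$ rounds (Lai and Robbins, 1985). In a *combinatorial semi-bandit*, the agent selects an action $A$ from a family $\mathcal A$ of subsets of $[n]$, each of size at most $m$. It observes the outcomes $X_i$, $i\in A$, and receives their sum. The difficulty now depends on the covariance matrix $\Sigma$ of the outcomes and on how the actions overlap. Overlap lets actions share samples, but it also leaves room for exponentially many actions on the same arms.

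Perrault, Perchet and Valko (2020) proposed to measure difficulty through $\Sigma$. For every $\Sigma$, they cut the arms into disjoint actions with a common gap $\Delta$ and obtained the asymptotic lower bound
$$\frac{2\log T}{\Delta}\sum_{A\ne A^*}\ \sum_{i,j\in A}\Sigma_{ij},\tag{1}$$
where $A^*$ is the optimal action. Their algorithm ESCB-C does not know $\Sigma$. On any action space with a small enough minimal gap $\Delta$, its regret is asymptotically $O(\log^2(m+1)\,\Psi_1\log(T)/\Delta)$, where
$$\Psi_1\triangleq\sum_{i\in[n]}\ \max_{A\ni i}\ \sum_{j\in A}\Sigma^+_{ij},\qquad \Sigma^+_{ij}\triangleq\max(\Sigma_{ij},0).\tag{2}$$

**Limitations of the row-sum bound.** These results leave three points open.

(i) The bounds (1) and (2) are compared only on disjoint actions. On other action spaces, either overlap makes the problem harder or (2) is loose.

(ii) The analysis replaces $\Sigma$ by a diagonal matrix, a step called *axis realignment*. We will see that this can lose a factor of order $m$, whichever diagonal matrix is used.

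(iii) Negative covariances are discarded in (2). Zhou et al. (2024) leave their use to future work.

**Contributions.** We show that the right quantity is the maximum of (1) over partitions of the arms.

- If $\Sigma$ has nonnegative entries, no Gaussian instance is harder than the hardest disjoint one. The comparison is exact (Corollary 1).
- For general $\Sigma$, overlap costs at most a factor $6+4\log m$, with negative covariances counted with their sign (Theorem 2). A factor of order $\log m$ does occur (Theorem 1).
- For the distributions of Perrault et al. (2020), with $\Sigma$ unknown, we obtain finite-time and asymptotic regret bounds in terms of partitions (Theorems 3 and 4). They can improve on (2) polynomially in $m$ (Section 5).

**Prior work on stochastic semi-bandits.** The lower bounds of Kveton et al. (2015), Degenne and Perchet (2016) and Zhou et al. (2024) also use disjoint actions. Merlis and Mannor (2020) allow a common core. On the algorithmic side, Zhou et al. (2024) obtain the gap-free rate $\tilde O(\sqrt{\Psi_1T})$ and a gap-dependent bound governed by
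$$\Psi^*\triangleq\sum_{i}\ \max_{A\ni i,\ \Delta(A)>0}\ \frac{\sum_{j\in A}\Sigma^+_{ij}}{\Delta(A)}\le\frac{\Psi_1}{\Delta},$$
where $\Delta(A)$ is the gap of $A$. Kim et al. (2025) reach the same gap-free rate with few oracle calls. To our knowledge, these are the best published covariance-adaptive bounds. For independent outcomes, Wagenmaker et al. (2021) remove the factor $\log^2m$ by experimental design.

The theory of Graves and Lai (1997) expresses the optimal regret of a single instance as an optimization problem. Our question is how large its value can be. The outer layers of our algorithms are standard: phased elimination, and the explore, test and recover scheme of Lattimore and Szepesvári (2017).

**Correlated sampling.** We turn a sampling allocation into a random partition with the scheme of Broder (1997) and Kleinberg and Tardos (2002). The inequality between squared cosine similarity and Jaccard similarity used in (5) is classical (see Warrens, 2008). For signed covariances we also expand a kernel in Schur powers, as in Nesterov (1998). What we add is the link between these tools and the estimation variance under semi-bandit feedback.

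## 2 Technical background

Let $\mathbf e_S$ be the incidence vector of $S\subset[n]$. There are at least two actions, all nonempty and of size at most $m\le n$. The outcome vectors are i.i.d. copies of $\mathbf X$, with mean $\boldsymbol\mu$ and covariance $\Sigma$. We write $V(S)\triangleq\mathbf e_S^\top\Sigma\mathbf e_S$.

The gap of $A$ is $\Delta(A)\triangleq\max_{A'\in\mathcal A}(\mathbf e_{A'}-\mathbf e_A)^\top\boldsymbol\mu$. The smallest and largest positive gaps are $\Delta$ and $\Delta_{\max}$, and the regret is $R_T\triangleq\mathbb E\sum_{t\le T}\Delta(A_t)$. Policies may know $T$. The letter $c$ denotes positive universal constants. We use the assumptions of Perrault et al. (2020), with their scale parameter set to $1$.

**Assumption 1.** For all $i$ and all $\lambda\in\mathbb R$, $\ \mathbb Ee^{\lambda(X_i-\mu_i)}\le e^{\lambda^2/2}$.

**Assumption 2.** If $\|\boldsymbol\lambda\|_1\le1/2$, then $\mathbb Ee^{\boldsymbol\lambda^\top(\mathbf X-\boldsymbol\mu)}\le e^{\boldsymbol\lambda^\top\Sigma\boldsymbol\lambda}$.

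Both hold for outcomes in $[-1,1]$ and for Gaussian outcomes with variances at most $1$. Assumption 1 gives $|\Sigma_{ij}|\le1$. Assumption 2 improves near the origin, as we show in Appendix A.

**Proposition 1.** *If $\varepsilon\in(0,1]$ and $\|\boldsymbol\lambda\|_1\le\varepsilon/8$, then $\log\mathbb Ee^{\boldsymbol\lambda^\top(\mathbf X-\boldsymbol\mu)}\le\frac{1+\varepsilon}2\boldsymbol\lambda^\top\Sigma\boldsymbol\lambda$.*

**Partition variance.** A *weighted family* $(\mathcal B,d)$ is a finite family of subsets of $[n]$ of size at most $m$, repetitions allowed, with weights $d_B>0$. Put
$$d(S)\triangleq\min\{d_B:B\in\mathcal B,\ S\subset B\},\qquad d_{ij}\triangleq d(\{i,j\}),$$
with $\min\emptyset=\infty$. For a symmetric matrix $M$, define
$$\Pi(M)\triangleq\max_{\pi}\sum_{S\in\pi}\frac{\mathbf e_S^\top M\mathbf e_S}{d(S)},\qquad \Phi\triangleq\min\big\{\Pi(\Sigma^+),\ (6+4\log m)\,\Pi(\Sigma)\big\},$$
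where $\pi$ ranges over the partitions of $[n]$. Two weighted families matter most.

- We write $\Phi_1$ for the value of $\Phi$ on $\mathcal A$ with unit weights.
- When $A^*$ is the unique optimal action, we write $\Phi^*$ for its value on $(A\setminus A^*)_{A\ne A^*}$ with weights $\Delta(A)$. The corresponding $d_{ij}$ are denoted $\Delta_{ij}$.

Enlarging each block $S$ to an action that attains $d(S)$ only increases the row sums of $\Sigma^+$. Hence
$$\Phi_1\le\Psi_1\le nm\qquad\text{and}\qquad\Phi^*\le\Psi^*.$$

Finally, let $P_m(\Sigma,A^*)$ be the maximum of $\sum_{S\in\pi}V(S)$ over the partitions $\pi$ of $[n]\setminus A^*$ into blocks of size at most $m$.

## 3 Lower bounds

In this section the outcomes are Gaussian and the agent may know $\Sigma$. A policy is *consistent* if $R_T=o(T^a)$ for all $a>0$ and all mean vectors. For an instance with a unique optimal action, let $C(\mathcal A,\boldsymbol\mu,\Sigma)$ be the infimum of $\limsup_TR_T/\log T$ over consistent policies. We first recall the disjoint case, which is essentially Theorem 1 of Perrault et al. (2020); see Appendix B.

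**Proposition 2.** *If the actions are pairwise disjoint, then $C(\mathcal A,\boldsymbol\mu,\Sigma)=2\sum_{A\ne A^*}V(A)/\Delta(A)$. Consequently, for fixed $\Sigma$, $m$ and $A^*$, the maximum of $\Delta\cdot C$ over disjoint instances is $2P_m(\Sigma,A^*)$.*

Our first result shows that overlapping actions can exceed this value by an unbounded factor.

**Theorem 1.** *For every $m\ge2^{23}$ and $\Delta>0$, there is a Gaussian instance with variances at most $1$, actions of size at most $m$, a unique optimal action $A^*$ and all other gaps equal to $\Delta$, on which every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{\Delta}{\log T}R_T\ \ge\ c\log(m)\,P_m(\Sigma,A^*)\ >\ 0.$$

The proof is in Appendix C. The arms are arranged in $L\asymp\log m$ levels, and an arm at level $\ell$ belongs on average to a fraction of order $2^{-\ell}$ of the actions. Each pair of actions has a hidden Gaussian factor, shared by all levels. Any action can be made optimal by a change of means that looks, from each other action, like a shift of a single factor. This change gains reward on $L$ levels for the information cost of one, which forces a regret constant of order $L^2$. In contrast, a set of at most $m$ arms cannot align with the factors on many levels at once, so that $P_m=O(L)$.

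## 4 Main algorithms and their guarantees

Fix a weighted family. An *allocation* is a vector $\boldsymbol\alpha\in\mathbb R_+^{\mathcal B}$ whose counters
$$N_{ij}\triangleq\sum_{B\ni i,j}\alpha_B,\qquad N_i\triangleq N_{ii}$$
satisfy $N_i>0$ for every arm covered by $\mathcal B$. Define
$$W_B^M(\boldsymbol\alpha)\triangleq\sum_{i,j\in B}M_{ij}\frac{N_{ij}}{N_iN_j}.$$
If each set $B'$ is sampled $\alpha_{B'}$ times, then $W_B^\Sigma$ is exactly the variance of the sum of the empirical means over $B$. The following inequality takes the place of axis realignment.

**Theorem 2.** *For every allocation and every symmetric matrix $M$,*
$$\sum_{B\in\mathcal B}\frac{\alpha_BW^M_B(\boldsymbol\alpha)}{d_B}\le\begin{cases}\Pi(M)&\text{if $M$ has nonnegative entries,}\\(6+4\log m)\,\Pi(M)&\text{if }M\succeq0.\end{cases}$$
*In particular, since $W^\Sigma_B\le W_B^{\Sigma^+}$, we have $\sum_B\alpha_BW_B^\Sigma(\boldsymbol\alpha)/d_B\le\Phi$.*

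The proof is in Appendix D. We order the sets at random, using exponential clocks of rates $\alpha_B$, and give each arm to the first set that contains it. For nonnegative $M$, the expected value of the resulting partition dominates the left-hand side term by term.

To use Theorem 2, we choose an allocation in which each set is estimated to its target precision, and no set receives extra samples once it is more precise than that. Below, each $B$ is attached to an action containing it, and playing $B$ means playing that action.

> **Algorithm 1 (estimation).** Input: $(\mathcal B,d)$, $\Lambda\ge1$, $\varepsilon\in(0,1]$. Set $\beta=1+\varepsilon$ and $r=\varepsilon/8$, and let $c_0$ be a large universal constant.
>
> 1. For each $i\le j$ with $d_{ij}<1$, play a set attaining $d_{ij}$ to collect $\lceil c_0\Lambda d_{ij}^{-4/3}\rceil$ pairs of observations $(\mathbf X,\mathbf X')$. Let $U_{ij}=U_{ji}$ be $d_{ij}^{2/3}$ plus the average of $\frac12(X_i-X_i')(X_j-X_j')$. Set all other entries of $U$ to $1$.
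> 2. Build $\boldsymbol\alpha^0$ by adding, for each covered arm $i$, weight $2m/(rd_{ii})$ to a set attaining $d_{ii}$. Find $\boldsymbol\alpha\ge\boldsymbol\alpha^0$, with at most $2n^2$ nonzero entries, such that for all $B$,
> $$2\beta\,W_B^U(\boldsymbol\alpha)\le d_B^2,\quad\text{with equality if }\alpha_B>\alpha_B^0.\tag{3}$$
> 3. Play each $B$ for $\lceil\Lambda\alpha_B\rceil$ rounds, and let $\bar X_{B,i}$ be the average outcome of arm $i$ in those rounds. Return $\hat\mu_i=\sum_{B\ni i}\alpha_B\bar X_{B,i}/N_i$.
>
> In the *Gaussian variant*, $\Sigma$ is known, step 1 is skipped, $U=\Sigma$, $\beta=1$ and $r=\Lambda$.

We say that a play of $B$ has *cost* $d_B$. The next proposition is proved in Appendix E.

**Proposition 3.** *Step 2 always has a solution. Under Assumptions 1 and 2, there is an event $\mathfrak E$, determined by step 1 and of probability at least $1-2n^2e^{-\Lambda}$, on which the following hold.*

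*(a) Apart from at most $2n^2$ plays, the total cost is at most*
$$\Lambda\Big(2(1+\varepsilon)\Phi+\frac{16nm}\varepsilon+c\sum_{i,j}d_{ij}^{-1/3}\Big).$$

*(b) Given step 1, each error $Z_B\triangleq\mathbf e_B^\top(\hat{\boldsymbol\mu}-\boldsymbol\mu)$ satisfies $\mathbb EZ_B^2\le d_B^2/(2\Lambda)$ and $\mathbb P[|Z_B|\ge d_B]\le2e^{-\Lambda}$.*

*For the Gaussian variant on Gaussian outcomes, $\mathfrak E$ always holds and the bound in (a) becomes $2\Lambda\Phi+2nm$.*

Running this routine in phases gives a finite-time guarantee, proved in Appendix F.

> **Algorithm 2 (elimination).** Set $\Lambda=\log(|\mathcal A|n^2T^2)$ and $\varepsilon=1$. In phase $k=0,1,\dots$, run Algorithm 1 on the surviving actions with all weights equal to $2^{-k}$. Then discard each action whose estimate trails the best surviving one by at least $2^{1-k}$.

**Theorem 3.** *Under Assumptions 1 and 2, for every $T$, Algorithm 2 satisfies*
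$$R_T\le c\min\Big\{\frac{\Lambda\Phi_1}{\Delta}+\frac{\Lambda n^2}{\Delta^{1/3}},\ \ \sqrt{\Phi_1\Lambda T}+(n^2\Lambda)^{3/4}T^{1/4}\Big\}+c\,n^2\Lambda\Delta_{\max}.$$

To obtain the sharp constant, we call the routine only once, with the estimated gaps as weights.

> **Algorithm 3 (test and commit).** Input: $\varepsilon\in(0,1]$. Set $\eta=(\log T)^{-1/8}$.
>
> 1. Play each action $\lceil\sqrt{\log T}\rceil$ times. From the average total rewards, compute the best action $\hat A$ and the gaps $\hat\Delta(A)$. Put $d_A=\hat\Delta(A)-\eta$ for $A\ne\hat A$. If some $d_A\le\eta$, go to step 4.
> 2. Run Algorithm 1 on $(A\setminus\hat A)_{A\ne\hat A}$ with weights $d_A$ and $\Lambda=\log T$. Complete $\hat{\boldsymbol\mu}$ on $\hat A$ by averaging $\lceil\log^2T\rceil$ new plays of $\hat A$.
> 3. If $(\mathbf e_{\hat A}-\mathbf e_A)^\top\hat{\boldsymbol\mu}\ge d_A+\eta/2$ for all $A\ne\hat A$, play $\hat A$ until the end.
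> 4. Otherwise, run Algorithm 2 from scratch.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 3 has regret $O(\log^2T)$ on every instance. If the optimal action is unique, then*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le2(1+\varepsilon)\,\Phi^*+\frac{16nm}\varepsilon+c\sum_{i,j}\Delta_{ij}^{-1/3}.$$
*With the Gaussian variant on Gaussian outcomes, the same holds with right-hand side $2\Phi^*$.*

The proof is in Appendix G. For fixed $\varepsilon$, the last two terms are $o(1/\Delta)$ as $\Delta\to0$, and terms of both kinds already appear in the full bound for ESCB-C. In the main term, the factor $\log^2(m+1)$ disappears and the row sums are replaced by $\Phi^*$.

## 5 Application to the hardest action space

### 5.1 The price of overlap

Fix $\Sigma\succeq0$ and a nonempty set $A^*\subsetneq[n]$ of size at most $m$. Let $H_m(\Sigma,A^*)$ be the supremum of $\Delta\cdot C(\mathcal A,\boldsymbol\mu,\Sigma)$ over all instances with actions of size at most $m$ and unique optimal action $A^*$.

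**Corollary 1.** *If $\Sigma$ has nonnegative entries, then*
$$H_m(\Sigma,A^*)=2P_m(\Sigma,A^*),$$
*and the supremum is attained by disjoint actions. For every $\Sigma\succeq0$,*
$$2P_m(\Sigma,A^*)\le H_m(\Sigma,A^*)\le(12+8\log m)\,P_m(\Sigma,A^*),$$
*and the order $\log m$ cannot be improved.*

*Proof.* After rescaling, the variances are at most $1$. Proposition 2 gives the lower bound. Theorem 4 gives $C\le2\Phi^*$, and the family defining $\Phi^*$ satisfies $\Pi(\Sigma)\le P_m(\Sigma,A^*)/\Delta$. This proves both upper bounds, since $\Sigma^+=\Sigma$ in the first case. The last claim is Theorem 1. ∎

**Remark 1.** For nonnegative $\Sigma$, the comparison also holds instance by instance. Take a partition attaining $\Phi^*$. Keep $A^*$, and make each block $S$ with $d(S)<\infty$ an action of gap $d(S)$. This disjoint instance has constant exactly $2\Phi^*$. Thus one can always cut the suboptimal actions into disjoint pieces, with inherited gaps, without making the problem easier.

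### 5.2 Comparison with row sums

The three examples below correspond to points (i), (ii) and (iii) of the introduction. They compare $\Phi_1$ with $\Psi_1$. Giving all arms mean zero and adding a separate optimal arm yields the same comparison between $\Phi^*$ and $\Psi^*$.

**A common factor.** Let $\mathcal A$ consist of all $m$-sets, with $n\ge m^2$, and let $G,G_1,G_2,\dots$ be independent standard Gaussians. Let $m$ arms have outcome $G$, and let the others have outcomes $m^{-1/2}G+(1-1/m)^{1/2}G_i$. All variances equal $1$, and $\Psi_1\ge n\sqrt m$. A block with $a$ arms of the first kind and $b\le m$ of the second has
$$V(S)\le(a+b/\sqrt m)^2+b\le2a^2+3b.$$
So $\Phi_1$ and $P_m$ are at most $5n$. By Corollary 1, no action space with this covariance and this $m$ attains the row-sum rate.

**Paths in a tree.** Let the arms be the edges of a complete binary tree of depth $m$, and the actions its root-to-leaf paths. Take $\Sigma_{ij}=\sigma_i\sigma_j$, with $\sigma_i^2=2^{-k}$ at depth $k$. A subset $S$ of a path has $V(S)\le12\max_{i\in S}\sigma_i^2$, so
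$$\Phi_1\le12\sum_i\sigma_i^2=12m.$$
Now consider any axis realignment, that is, any numbers $D_i$ such that $\mathbf x^\top\Sigma\mathbf x\le\sum_iD_ix_i^2$ for all $\mathbf x\ge0$ supported on an action. Take $x_i=1/\sigma_i$ along a uniformly random path. This path contains $i$ with probability $\sigma_i^2$, so taking expectations gives $\sum_iD_i\ge m^2$. The row sums in (2) are one such choice, and hence $\Psi_1\ge m^2$.

**Mixed signs.** Let $\mathcal A$ again consist of all $m$-sets. Let $\Sigma$ be block diagonal with blocks $(I+H/\sqrt m)/2$, where $H$ is the Sylvester–Hadamard matrix of order $m$. Every row of $H$ has at least $m/2$ positive entries, so $\Psi_1\ge n\sqrt m/4$. On the other hand $0\preceq\Sigma\preceq I$, so $\Phi_1\le(6+4\log m)n$.

## 6 Discussion

For a fixed covariance matrix, the partition variance determines the hardest Gaussian semi-bandit. It does so exactly under nonnegative correlations, and up to a sharp factor of order $\log m$ otherwise. In particular, the separation in Theorem 1 requires negative correlations.

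These are worst-case statements, and a particular action space may be much easier than $\Phi^*$ suggests. Our algorithms use the horizon, enumerate the actions and solve a fixed-point problem, so we make no claim of computational efficiency. We have not optimized the constants in Theorem 1. It would be interesting to know whether its separation occurs on structured action spaces such as matchings.

## Appendix A. Proof of Proposition 1

Write $\boldsymbol\lambda=t\mathbf u$ with $t=\varepsilon/4$ and $\|\mathbf u\|_1\le1/2$. Let $Y=\mathbf u^\top(\mathbf X-\boldsymbol\mu)$ and $v=\mathbb EY^2\le1/4$. Assumption 2 gives $\mathbb E\cosh Y\le e^v\le1+5v/4$. Since $e^{|y|}-1-|y|\le2(\cosh y-1)$,
$$\sum_{k\ge3}\frac{\mathbb E|Y|^k}{k!}\le\frac{5v}2-\frac v2=2v.$$
Therefore $\mathbb Ee^{tY}\le1+t^2v/2+2t^3v=1+\frac{1+\varepsilon}2\boldsymbol\lambda^\top\Sigma\boldsymbol\lambda$. ∎

## Appendix B. Proof of Proposition 2

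We use the standard change-of-measure bound (Lai and Robbins, 1985; Garivier et al., 2019). Let $T_A$ be the number of plays of $A$, and let $\nu_A$ be the marginal of a distribution $\nu$ on $A$.

**Lemma 1.** *Suppose that $A^*$ is the unique optimal action under $\nu$ and is suboptimal under $\nu'$. If $R_T=o(T^a)$ for all $a>0$ under both distributions, then*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_A\mathbb E_\nu[T_A]\,\mathrm{KL}(\nu_A\|\nu_A')\ge1.$$

Fix $A\ne A^*$ with $V(A)>0$, and add $\tau(\Sigma\mathbf e_A)_i$ to $\mu_i$ for each $i\in A$. This raises the mean of $A$ by $\tau V(A)$. The divergence is $\tau^2V(A)/2$ on $A$ and zero on the other actions. Letting $\tau\downarrow\Delta(A)/V(A)$ gives
$$\liminf_T\frac{\mathbb ET_A}{\log T}\ge\frac{2V(A)}{\Delta(A)^2}.$$
The matching upper bound is classical: run an asymptotically optimal Gaussian bandit policy on the total rewards, whose variances are known.

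The formula gives $\Delta\cdot C\le2P_m$. For equality, take the blocks of an optimal partition as suboptimal actions, with $\boldsymbol\mu=\Delta\,\mathbf e_{A^*}/|A^*|$. ∎

## Appendix C. Proof of Theorem 1

**Step 1: The instance.** Let $L\ge1$ be the largest integer with $L2^{16L+7}\le m$, so that $L\ge c\log m$. Put $K=2^{2L+1}$, and let $D$ be the largest multiple of $K^8$ with $LD/2\le m$. Then $D\ge K^8$ and $m\le LD$.

The levels are $\ell=L+1,\dots,2L$, with $q_\ell=2^{-\ell}$. Choose maps $\phi_\ell:\mathbb F_K\to\{0,\pm1\}$ that take each of the values $\pm1$ on $q_\ell K/2$ points. Level $\ell$ has $D/q_\ell$ arms, labelled by the $K^8$ polynomials over $\mathbb F_K$ of degree at most $7$, each label being used equally often. For an arm $i$ with level $\ell$ and label $Q$, set
$$z_a(i)=\phi_\ell(Q(a)),\qquad a\in\mathbb F_K.$$
Write $\mathbb E_\ell$ for the average over the arms of level $\ell$. Under $\mathbb E_\ell$, the variables $z_a$ are symmetric and $8$-wise independent, with $\mathbb E_\ell z_a^2=q_\ell$.

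With independent standard Gaussians indexed by unordered pairs and by elements of $\mathbb F_K$, define
$$X_i=\frac1D\Big(\sum_{\{a,b\}}z_a(i)z_b(i)\,G_{ab}+K^{-1/2}\sum_az_a(i)\,G_a\Big).$$
These outcomes are centered and have variance at most $1$. The suboptimal actions are $A_a=\{i:z_a(i)=1\}$, each of size $LD/2\le m$. The optimal action $A^*$ consists of one additional independent arm with law $\mathcal N(\Delta,1)$.

**Step 2: The regret is at least of order $L^2$.** Fix $a$ and $\tau>2\Delta/L$. Add $\tau z_a(i)/D$ to the mean of each arm $i\notin A^*$. The mean of $A_a$ becomes $\tau L/2>\Delta$, so $A^*$ is no longer optimal.

On $A_b$ with $b\ne a$, we have $z_a=z_az_b$, so the change has the same effect as shifting $G_{ab}$ by $\tau$. On $A_a$, it has the same effect as shifting $G_a$ by $\tau\sqrt K$. By data processing, the divergences are at most $\tau^2/2$ and $K\tau^2/2$ respectively. The divergence on $A^*$ is zero. Lemma 1 gives
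$$\frac{\tau^2}2\Big(\sum_{b\ne a}\mathbb ET_{A_b}+K\,\mathbb ET_{A_a}\Big)\ge(1-o(1))\log T.$$
Averaging over $a$ yields $\tau^2R_T/\Delta\ge(1-o(1))\log T$. Letting $\tau\downarrow2\Delta/L$, we obtain
$$\liminf_T\frac{\Delta R_T}{\log T}\ge\frac{L^2}4.$$
It remains to prove that $P_m\le325L$.

**Step 3: Reduction to a single block.** Let $S$ be a nonempty set of at most $m$ arms outside $A^*$. Put $p_\ell=\mathbb E_\ell\mathbb 1_S$ and $p=\sum_\ell p_\ell$. Note that $p_\ell\le mq_\ell/D\le Lq_\ell$. The values of $p$ add up to $L$ over a partition, so it suffices to show that $V(S)\le325p$.

We have $V(S)=\|\mathbf w\|^2+\|\mathbf w'\|^2$, where
$$w_{ab}=\sum_\ell q_\ell^{-1}\mathbb E_\ell[\mathbb 1_Sz_az_b],\qquad w'_a=K^{-1/2}\sum_\ell q_\ell^{-1}\mathbb E_\ell[\mathbb 1_Sz_a].$$
For a unit vector $\mathbf u$, we have $\mathbb E_\ell(\sum_au_az_a)^2=q_\ell$. By Cauchy–Schwarz and $\sum_\ell q_\ell^{-1}\le K$,
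$$\langle\mathbf u,\mathbf w'\rangle\le K^{-1/2}\sum_\ell\sqrt{p_\ell/q_\ell}\le\sqrt p.$$
Hence $\|\mathbf w'\|^2\le p$, and we are left to prove that $\|\mathbf w\|\le18\sqrt p$.

**Step 4: The quadratic part.** Let $\mathbf u=(u_{ab})$ be a unit vector indexed by unordered pairs. Then
$$\langle\mathbf u,\mathbf w\rangle=\sum_\ell\mathbb E_\ell[\mathbb 1_Sf_\ell],\qquad f_\ell=q_\ell^{-1}\sum_{\{a,b\}}u_{ab}z_az_b.$$
Put $h=p^{-1/2}$ and $\rho_a=(\sum_{b\ne a}u_{ab}^2)^{1/2}$, so that $\sum_a\rho_a^2=2$. Call $a$ *heavy* at level $\ell$ if $\rho_a>h\sqrt{q_\ell}$. Split $f_\ell=f_{\ell,1}+f_{\ell,2}+f_{\ell,3}$ according to three classes of pairs:

1. the pairs with $|u_{ab}|>hq_\ell$;
2. the other pairs that have a heavy endpoint;
3. the remaining pairs.

*First class.* We have $\mathbb E_\ell|z_az_b|=q_\ell^2$. Summing a geometric series for each pair gives
$$\sum_\ell\mathbb E_\ell|f_{\ell,1}|\le\sum_{\{a,b\}}|u_{ab}|\sum_{\ell:\,q_\ell<|u_{ab}|/h}q_\ell\le\frac2h=2\sqrt p.$$

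*Second class.* Charge each pair to one heavy endpoint. For any set $J\not\ni a$, Cauchy–Schwarz and $|z_a|=z_a^2$ give
$$\mathbb E_\ell\Big|z_a\sum_{b\in J}u_{ab}z_b\Big|\le q_\ell^{1/2}\Big(\mathbb E_\ell\Big[z_a^2\Big(\sum_{b\in J}u_{ab}z_b\Big)^2\Big]\Big)^{1/2}\le q_\ell^{3/2}\rho_a.$$
Since $(1-2^{-1/2})^{-1}\le3.5$, it follows that
$$\sum_\ell\mathbb E_\ell|f_{\ell,2}|\le\sum_a\rho_a\sum_{\ell:\,\sqrt{q_\ell}<\rho_a/h}\sqrt{q_\ell}\le\frac7h=7\sqrt p.$$

*Third class.* Each monomial of $f_{\ell,3}^4$ involves at most eight of the $z_a$. We may therefore compute its expectation as if the $z_a$ were fully independent. Bonami's lemma (O'Donnell, 2014, Chapter 9) states that a polynomial $f$ of degree $2$ in independent uniform signs satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. We apply it conditionally on $(|z_a|)_a$. With $e,e'$ ranging over the third class,
$$\mathbb E_\ell f_{\ell,3}^4\le81\sum_{e,e'}u_e^2u_{e'}^2\,q_\ell^{|e\cup e'|-4}\le81(1+\zeta_\ell),$$
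where
$$\zeta_\ell=q_\ell^{-1}\sum_{a:\,\rho_a\le h\sqrt{q_\ell}}\rho_a^4+q_\ell^{-2}\sum_{e:\,|u_e|\le hq_\ell}u_e^4.$$
The term $1$ and the two terms of $\zeta_\ell$ correspond to $|e\cup e'|=4,3,2$. Summing geometric series again,
$$\sum_\ell\zeta_\ell\le2h^2\sum_a\rho_a^2+\tfrac43h^2\sum_eu_e^2\le6h^2.$$
The bound $p_\ell\le Lq_\ell$ gives $\sum_\ell\sqrt{p_\ell}\le3.5\sqrt{L2^{-L-1}}\le1.75$. By Hölder's inequality, first within each level and then across levels,
$$\begin{aligned}\sum_\ell\mathbb E_\ell[\mathbb 1_Sf_{\ell,3}]&\le3\sum_\ell p_\ell^{3/4}+3\sum_\ell\zeta_\ell^{1/4}p_\ell^{3/4}\\&\le3\sqrt{1.75\,p}+3(6h^2)^{1/4}p^{3/4}\le9\sqrt p.\end{aligned}$$

The three classes together give $\|\mathbf w\|\le18\sqrt p$. Hence $0<P_m\le325L$, and Step 2 yields $\liminf_T\Delta R_T/\log T\ge LP_m/1300$. ∎

## Appendix D. Proof of Theorem 2

Arms not covered by $\mathcal B$ play no role and are ignored.

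**Step 1: Nonnegative entries.** Give each $B$ with $\alpha_B>0$ an independent exponential clock of rate $\alpha_B$. Assign each arm to the set whose clock rings first among those containing it. The sets $S_B\subset B$ of arms assigned to $B$ form a partition.

Two arms $i,j\in B$ both go to $B$ exactly when $B$ rings first among the sets containing $i$ or $j$. Thus
$$\mathbb P[i,j\in S_B]=\frac{\alpha_B}{N_i+N_j-N_{ij}}.\tag{4}$$
The inequality $(N_i-N_{ij})(N_j-N_{ij})\ge0$ rearranges to
$$\frac{N_{ij}}{N_iN_j}\le\frac1{N_i+N_j-N_{ij}}.\tag{5}$$
If $M$ has nonnegative entries, then (4) and (5) give $\alpha_BW_B^M\le\mathbb E[\mathbf e_{S_B}^\top M\mathbf e_{S_B}]$. Dividing by $d_B\ge d(S_B)$ and summing over $B$ proves the first claim.

From now on $M\succeq0$. Write $M_{ij}=\langle\mathbf v_i,\mathbf v_j\rangle$ and $\mathbf v(S)=\sum_{i\in S}\mathbf v_i$. We assume $m\ge2$, since for $m=1$ only the diagonal of $M$ matters and Step 1 applies.

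**Step 2: Rounding fractional partitions.**

**Lemma 2.** *Let $y_S\ge0$ be indexed by the nonempty sets with $d(S)<\infty$, and suppose that $\sum_{S\ni i}y_S=1$ for all $i$. Then $\sum_Sy_S\|\mathbf v(S)\|^2/d(S)\le2\Pi(M)$.*

*Proof.* Run the clocks of Step 1 on the sets $S$, with rates $y_S$, and let $S'\subset S$ be the arms assigned to $S$. The matrix $Y=\sum_Sy_S\mathbf e_S\mathbf e_S^\top$ is positive semi-definite with entries in $[0,1]$. By (4),
$$\mathbb E\|\mathbf v(S')\|^2=y_S\sum_{i,j\in S}\frac{M_{ij}}{2-Y_{ij}}=y_S\sum_{k\ge0}2^{-k-1}\sum_{i,j\in S}M_{ij}(Y_{ij})^k.$$
By the Schur product theorem, every inner sum is nonnegative. The term $k=0$ equals $y_S\|\mathbf v(S)\|^2/2$. Divide by $d(S)\ge d(S')$ and sum over $S$. ∎

**Step 3: Separating scales.** For $g\in\mathbb Z$, let $I_g=\{i:m^{2g}\le N_i<m^{2g+2}\}$. For $A,B\in\mathcal B$, put
$$\mathbf x_{ABg}=\sum_{i\in A\cap B\cap I_g}\mathbf v_i/N_i.$$
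Then $W_A^M=\sum_B\alpha_B\|\sum_g\mathbf x_{ABg}\|^2$. We separate even from odd $g$, use $\|\mathbf x+\mathbf x'\|^2\le2\|\mathbf x\|^2+2\|\mathbf x'\|^2$, and expand:
$$W_A^M\le2\sum_{B,g}\alpha_B\|\mathbf x_{ABg}\|^2+2\sum_{(i,j)\in F_A}M_{ij}\frac{N_{ij}}{N_iN_j}.\tag{6}$$
Here $F_A$ is the set of ordered pairs of arms of $A$ that lie in distinct sets $I_g$ of the same parity.

For such a pair, the two counters differ by a factor larger than $m^2$. So $N_{ij}\le\min(N_i,N_j)\le\sqrt{N_iN_j}/m$, and the sum over $F_A$ is at most
$$\frac1m\Big(\sum_{i\in A}\sqrt{M_{ii}/N_i}\Big)^2\le\sum_{i\in A}\frac{M_{ii}}{N_i}.$$
Multiplying by $\alpha_A/d_A$ and summing over $A$ gives at most $\sum_iM_{ii}/d_{ii}$. This is the value of the partition into singletons, so it is at most $\Pi(M)$.

**Step 4: Within a scale.** Let $S_{ABg}(t)=\{i\in A\cap B\cap I_g:1/N_i>t\}$, and put $b=m^{-2g}$ and $a=b/m^2$. Then
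$$\mathbf x_{ABg}=\int_0^b\mathbf v(S_{ABg}(t))\,dt,$$
and $S_{ABg}(t)$ is constant on $[0,a]$. Apply Cauchy–Schwarz with the weight equal to $a$ on $[0,a]$ and to $2t$ on $(a,b]$. The reciprocal of this weight integrates to $1+\log m$, so
$$\|\mathbf x_{ABg}\|^2\le(1+\log m)\int_0^\infty2t\,\|\mathbf v(S_{ABg}(t))\|^2dt.$$
For nonempty $S$, define
$$y_S=\sum_{A,B,g}\alpha_A\alpha_B\int_0^\infty2t\,\mathbb 1\{S_{ABg}(t)=S\}\,dt.$$
For every arm $i$, we have $\sum_{S\ni i}y_S=N_i^2\int_0^{1/N_i}2t\,dt=1$. Since $d_A\ge d(S_{ABg}(t))$, Lemma 2 gives
$$\sum_{A,B,g}\frac{\alpha_A\alpha_B}{d_A}\|\mathbf x_{ABg}\|^2\le2(1+\log m)\,\Pi(M).$$
With (6) and Step 3, the total is at most $\big(4(1+\log m)+2\big)\Pi(M)$. ∎

## Appendix E. Proof of Proposition 3

**Step 1: Existence.** Choose $R$ such that $2\beta\sum_{i,j}|U_{ij}|<R\min_Bd_B^2$. Consider the map from $[0,R]^{\mathcal B}$ to itself whose $B$-th coordinate is
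$$x_B+2\beta W_B^U(\boldsymbol\alpha^0+\mathbf x)-d_B^2,\quad\text{clipped to }[0,R].$$
It is continuous, because $\boldsymbol\alpha^0$ keeps the counters positive. By Brouwer's theorem it has a fixed point $\mathbf x$.

If $x_B=R$, then $W_B^U\le\sum_{i,j}|U_{ij}|/R$, and the map decreases that coordinate. So $x_B<R$ for all $B$, and the fixed-point equation is exactly (3) for $\boldsymbol\alpha=\boldsymbol\alpha^0+\mathbf x$.

By Carathéodory's theorem for cones, we can replace $\mathbf x$ by a nonnegative vector supported on at most $n(n+1)/2$ elements of its support, without changing any counter. This preserves (3), and $\boldsymbol\alpha$ then has at most $2n^2$ nonzero entries.

**Step 2: The event $\mathfrak E$.** The variable $\frac12(X_i-X_i')(X_j-X_j')$ has mean $\Sigma_{ij}$. As a product of sub-Gaussian variables, it is sub-exponential with a universal parameter. By Bernstein's inequality, an average of $k$ copies deviates from its mean by more than $x\le1$ with probability at most $2e^{-ckx^2}$. For $c_0$ large enough, the event
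$$\mathfrak E=\{0\le U_{ij}-\Sigma_{ij}\le2d_{ij}^{2/3}\ \text{ for all }i,j\}$$
therefore has the stated probability. For $d_{ij}\ge1$, the two inequalities follow from $|\Sigma_{ij}|\le1$.

**Step 3: Cost.** The first step of the algorithm costs at most $c\Lambda\sum_{i,j}d_{ij}^{-1/3}$. Apart from one play for each nonzero entry of $\boldsymbol\alpha$, the third step costs at most $\Lambda\sum_B\alpha_Bd_B$. On $\mathfrak E$ we have $W^U_B\ge W_B^\Sigma\ge0$, so (3) gives
$$\sum_B\alpha_Bd_B\le\sum_B\alpha_B^0d_B+2\beta\sum_B\frac{\alpha_BW_B^U}{d_B}\le\frac{2nm}r+2\beta\big(\Phi+\Pi(U-\Sigma)\big).$$
The last inequality is Theorem 2, applied to $\Sigma$ and to the nonnegative matrix $U-\Sigma$. Since $d(S)\ge d_{ij}$ for $i,j\in S$, we have $\Pi(U-\Sigma)\le2\sum_{i,j}d_{ij}^{-1/3}$. This proves (a).

**Step 4: Concentration.** Given the first step of the algorithm, $Z_B$ is a sum of independent centered terms, one for each play. In a play of $B'$, an arm $i\in B\cap B'$ has coefficient $\alpha_{B'}/(\lceil\Lambda\alpha_{B'}\rceil N_i)$. Summing the variances gives
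$$\mathbb EZ_B^2\le\frac{W_B^\Sigma}\Lambda\le\frac{W_B^U}\Lambda\le\frac{d_B^2}{2\beta\Lambda}.$$
For $i\in B$, we have $N_i\ge2m/(rd_B)$. Each coefficient vector thus has $\ell_1$-norm at most $rd_B/(2\Lambda)$. With $s=2\Lambda/d_B$, Proposition 1 applies to every term and yields
$$\log\mathbb Ee^{\pm sZ_B}\le\tfrac12\beta s^2\,\mathbb EZ_B^2\le\Lambda.$$
Since $sd_B=2\Lambda$, Markov's inequality proves (b).

For Gaussian outcomes, the bound on the moment generating function holds with $\beta=1$ for any $r$. The claims for the Gaussian variant follow by taking $U=\Sigma$ and $r=\Lambda$. ∎

## Appendix F. Proof of Theorem 3

Each phase contains at least one play, so only the first $T$ phases matter. By Proposition 3, with probability at least $1-4/T$, in each such phase $k$ the event $\mathfrak E$ holds and all errors are smaller than $2^{-k}$. The complementary event contributes at most $4\Delta_{\max}$ to the regret.

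On the good event, no optimal action is discarded, and every action played in a phase $k\ge1$ has gap less than $8\cdot2^{-k}$. The regret of such a phase is thus at most $8$ times its cost.

Removing actions does not increase $\Phi_1$. Hence the cost of phase $k$, exceptional plays included, is at most $c\Lambda(2^k\Phi_1+2^{k/3}n^2)$. Since $\Phi_1\le n^2$, phase $0$ lasts at most $c\Lambda n^2$ rounds.

Fix $x>0$. The phases $k\ge1$ with $2^{-k}>x$ contribute at most $c\Lambda(\Phi_1/x+n^2x^{-1/3})$. The later phases contribute at most $8xT$, and nothing if $x=\Delta/8$. The two bounds follow from the choices
$$x=\Delta/8\qquad\text{and}\qquad x=\max\big\{\sqrt{\Lambda\Phi_1/T},\ (\Lambda n^2/T)^{3/4}\big\}.\qquad∎$$

## Appendix G. Proof of Theorem 4

Asymptotic notation refers to $T\to\infty$, with the instance and $\varepsilon$ fixed. We use two events.

- $\mathfrak F$: all average total rewards in step 1 are within $\eta/8$ of their means.
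- $\mathfrak G$: if step 2 is run, then $\mathfrak E$ holds, $|Z_{A\setminus\hat A}|<d_A$ for all $A\ne\hat A$, and $\sum_{i\in\hat A}|\hat\mu_i-\mu_i|\le\eta/8$.

Total rewards are $m^2$-sub-Gaussian, so $\mathbb P[\neg\mathfrak F]=\exp(-\Omega(\log^{1/4}T))$. By Proposition 3, and since $\eta^2\log^2T=\log^{7/4}T$, we have $\mathbb P[\neg\mathfrak G]=O(1/T)$. Hence step 1 and the event $\neg\mathfrak G$ together contribute $o(\log T)$ to the regret.

**Arbitrary instances.** On $\mathfrak G$, passing the test implies that for all $A\ne\hat A$,
$$(\mathbf e_{\hat A}-\mathbf e_A)^\top\boldsymbol\mu\ge d_A+\eta/2-d_A-\eta/8>0.$$
So committing incurs no regret.

When step 2 is run, all weights exceed $\eta$. On $\mathfrak G$, Algorithm 1 then has cost $O(\log T/\eta)$ apart from $O(1)$ plays, and so makes $O(\log T/\eta^2)$ plays. Thus step 2 lasts $O(\log^2T)$ rounds. Step 4 uses fresh samples, so by Theorem 3 its conditional expected regret is $O(\log T)$. This proves $R_T=O(\log^2T)$. It also shows that $\neg\mathfrak F\cap\mathfrak G$ contributes $o(1)$.

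**Unique optimal action.** On $\mathfrak F$ and for large $T$, we have $\hat A=A^*$, step 2 is run, and
$$\Delta(A)-5\eta/4\le d_A\le\Delta(A)-3\eta/4.$$
The plays of $\hat A$ incur no regret. Each play of Algorithm 1 has regret at most $1+o(1)$ times its cost, and the weighted family passed to it satisfies $\Phi\le(1+o(1))\Phi^*$. By Proposition 3(a), the regret of step 2 on $\mathfrak F\cap\mathfrak G$ is at most $\log T$ times the claimed bound, plus $o(\log T)$. This holds for both variants.

It remains to show that step 4 is rarely reached. Suppose that $\mathfrak F\cap\mathfrak G$ holds and that $|Z_{A\setminus A^*}|\le\eta/8$ for all $A\ne A^*$. Then
$$(\mathbf e_{A^*}-\mathbf e_A)^\top\hat{\boldsymbol\mu}\ge\Delta(A)-\eta/4\ge d_A+\eta/2,$$
so the test is passed. By Proposition 3(b) and Chebyshev's inequality, the probability that $\mathfrak F\cap\mathfrak E$ holds and one of these errors exceeds $\eta/8$ is $O(1/(\eta^2\log T))=o(1)$. Step 4 therefore contributes $o(1)\cdot O(\log T)$ to the regret. ∎
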